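# NEIGHBOURING FEASIBLE TRAJECTORIES AND NECESSARY CONDITIONS FOR EVOLUTION SYSTEMS WITH POINTWISE STATE CONSTRAINTS IN $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semilinear control systems in $L^p$ whose state must take its values in a closed convex set, so that the constraint has in general no interior point. The control is distributed and the nonlinearity is bounded and Lipschitz. The linear part consists of sub-Markovian semigroups that preserve the constraint and have comparable capacities. Under a pointwise inward pointing condition we prove, for $1<p<\infty$, a linear estimate of the distance to the feasible trajectories, the violation being measured in a capacitary norm. The estimate is false for $p=1$, already for two heat equations. We deduce a relaxation theorem, the Lipschitz continuity of the value function for Lipschitz costs and, for differentiable data, a normal maximum principle with adjoint state bounded in the dual of $L^p$. No compactness or smoothing property of the semigroups is required.

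*2020 Mathematics Subject Classification.* 49K20, 49K27, 49J45, 34G25, 31C15.

*Key words and phrases.* Pointwise state constraints, neighbouring feasible trajectories, parabolic capacity, relaxation, normality.

## 1. Introduction

Much of the theory of state constrained control rests on one estimate: near a trajectory that violates the constraint by $\varepsilon$ there is a feasible one, at a distance of order $\varepsilon$. In finite dimension such neighbouring feasible trajectory theorems go back to Soner [19]. They give relaxation, regularity of the value function and normality of the maximum principle. See [15] for nonsmooth constraints, and [3] for the obstructions caused by corners.

Frankowska, Marchini and Mazzola [12, 13, 14] carried this method over to semilinear systems in Banach spaces, for constraints that are invariant under the semigroup. Among their motivations are the positivity of a population density and bounds on a temperature. As they point out in [14, Section 5], however, their constraint must have nonempty interior. Pointwise constraints do not have this property in the Lebesgue spaces where such models are usually posed, and their pointwise example is set in $H^1(0,1)$. Our purpose is to show that the method works in $L^p$ without interior points.

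In $X=L^p(\Omega,\mathbb R^n)$ we consider the mild solutions of
$$\dot x(t)=\mathbb A x(t)+f(t,\cdot,x(t,\cdot),u(t,\cdot)),\qquad u(t,\xi)\in U,\quad t\in I=[0,1],\tag{1.1}$$
under the constraint
$$x(t)\in K:=\{\varphi\in X:\ \varphi(\xi)\in C\ \text{a.e.}\},\qquad \forall\,t\in I.\tag{1.2}$$
The set $C$ is closed and convex and may have corners. The map $f$ is bounded and Lipschitz in the state, and its velocity sets need not be convex. The operator $\mathbb A$ is diagonal and generates sub-Markovian semigroups preserving $K$. Their capacities must be comparable. This is automatic if all components share one semigroup, and it holds for symmetric generators with a common form domain. Our inward pointing condition involves only $f$ and $C$. For continuous $f$ and a smooth compact $C$, it follows from Soner's condition.

The main result (Theorem 4.1 and Corollary 4.4) gives the following for $1<p<\infty$. For every solution $\hat x$ of (1.1) and every $x_0\in K$, there is a solution $x$ of (1.1), (1.2) with $x(0)=x_0$ and
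$$\|x-\hat x\|_*\le c\big(\|x_0-\hat x(0)\|_X+\|\operatorname{dist}_C(\hat x)\|_*\big).\tag{1.3}$$
Here $\|\cdot\|_*$ is an $L^p$ norm with respect to the space-time capacity of the semigroups, and it dominates the norm of $\mathcal C(I,X)$. The estimate is sharp in three respects.

- Every feasible $x$ satisfies $\|x-\hat x\|_*\ge\|\operatorname{dist}_C(\hat x)\|_*$.
- The customary violation $\max_t\operatorname{dist}_K(\hat x(t))$ gives no linear estimate in general (Example 6.2).
- For $p=1$ the estimate can fail even when $\hat x$ is feasible (Example 6.3).

We then obtain a relaxation theorem and the Lipschitz continuity of the value function on $K$. For differentiable data we obtain a normal maximum principle whose adjoint state belongs to $L^\infty(I,X^*)$.

The usual approach to pointwise constraints for PDEs works with continuous states. The multiplier is a measure, the adjoint state has the low integrability of solutions with measure data, and normality comes from a Slater or stability assumption. See [5, 18], and [6] for reaction-diffusion systems with boundary control. Better adjoint regularity is known for scalar problems: see [7] for elliptic equations, and Christof and Vexler [10], who need no Slater point, for linear parabolic ones. We are not aware of an earlier estimate of type (1.3) for systems. Our results do not contain those of [14]. We use the positivity of the semigroups and the distributed action of the control, so wave equations, boundary controls and finitely many actuators are not covered.

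In the proof, the velocity is corrected only where the state touches $\partial C$. This is an oblique reflection, studied for backward stochastic equations by Chassagneux and Richou [9], whose stability estimate requires a smooth domain and a smooth reflection field. The difficulty is that the semigroup carries each correction to places where the state is near another part of $\partial C$, and there the correction may point outwards. We control this effect by observing that the distance from the state to any supporting hyperplane is a supersolution, up to a bounded term. This leads to a distribution inequality in the spirit of Burkholder and Gundy [4], which yields the estimate when $p>1$.

Section 2 contains the notation and the assumptions, and section 3 discusses the inward pointing condition and the capacity. Sections 4 and 5 are devoted to the distance estimate and to the maximum principle. Applications and counterexamples are given in section 6. The main technical lemma is proved in section 7.

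## 2. Preliminaries

### 2.1. Notation

- $(\Omega,d\xi)$ is a finite measure space with $L^1(\Omega)$ separable, $1<p<\infty$ and $q=p/(p-1)$.
- $|\cdot|$ is the Euclidean norm and $B(y,r)$ a closed ball of $\mathbb R^n$. We write $\|\cdot\|$ for the scalar or vector $L^p(\Omega)$ norm, and $\|\cdot\|_\infty$ for the norm of $\mathcal C(I,X)$.
- $\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_N}$ and $C=C_1\times\dots\times C_N$, where each $C_i\subset\mathbb R^{n_i}$ is nonempty, closed and convex. We regard the blocks $\mathbb R^{n_i}$ as subspaces of $\mathbb R^n$. The case $N=1$ is allowed.
- For $|\nu|=1$ we set $s(\nu,y)=\sup_{y'\in C}\nu\cdot(y'-y)$. Thus $\nu$ is a unit normal at $y\in C$ if and only if $s(\nu,y)=0$.
- $S(t)=e^{t\mathbb A}$ acts on every coordinate of the $i$-th block by a scalar semigroup $S_i(t)$. We set $\mathcal Gv(t)=\int_0^tS(t-\tau)v(\tau)\,d\tau$, and define $\mathcal G_i$ likewise from $S_i$.
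- $F(t,\xi,y)=f(t,\xi,y,U)$.

**Definition 2.1.** An *arc* is a function $x=S(\cdot)x(0)+\mathcal Gv$ with $x(0)\in X$ and $v\in L^1(I,X)$. The *forcing* $v$ is determined by $x$ and is denoted by $v_x$. The arc is *feasible* if it satisfies (1.2). It is a *trajectory* if $v_x(t,\xi)\in F(t,\xi,x(t,\xi))$ a.e., and a *relaxed trajectory* if this holds with $\operatorname{co}F$. Its *defect* on an interval $J$ is
$$\Delta_J(x)=\int_J\big\|\operatorname{dist}\big(v_x(t,\cdot),\operatorname{co}F(t,\cdot,x(t,\cdot))\big)\big\|\,dt .$$

By measurable selection [1, Chapter 8], the trajectories are the mild solutions of (1.1) with measurable controls $u:I\times\Omega\to U$.

We define capacities on dyadic time grids. Let $h=2^{-j}$ and $t_k=kh$, $0\le k\le1/h$. A *grid function* is a sequence $\sigma=(\sigma_k)$ of integrable functions on $\Omega$. With $\omega$ as in (H)(i) below, its *potential* and its *mass* are
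$$(G_i\sigma)_k=\sum_{l\le k}S_i(t_k-t_l)\sigma_l,\qquad m(\sigma)=\sum_ke^{-\omega t_k}\int_\Omega\sigma_k\,d\xi .$$
For $\mathbb R^n$-valued $\sigma$, we define $G\sigma$ in the same way from $S$.

**Definition 2.2.** For a grid function $d\ge0$ and a sequence $E=(E_k)$ of measurable sets, let
$$R_i(d)=\inf\{m(\sigma):\ \sigma\ge0,\ G_i\sigma\ge d\},\qquad \operatorname{cap}_i(E)=R_i(\mathbf 1_E).$$
For a scalar or vector grid function $d$ with terms in $L^p$, let
$$\|d\|_{i,h}^p=p(p-1)\int_0^\infty\lambda^{p-2}R_i\big((|d|-\lambda)_+\big)\,d\lambda,\qquad\|d\|_h=\max_i\|d\|_{i,h}.$$
For $w:I\to L^p$ and $v\in L^1(I,X)$, let
$$\|w\|_*=\sup_h\big\|(w(t_k))_k\big\|_h,\qquad [v]=\max_i\big\|\mathcal G_i|v|\big\|_* .$$

For the heat semigroup, $\operatorname{cap}_i$ is a time-discrete parabolic capacity, cf. [17]. For $S_i(t)=\mathrm{Id}$ and $\omega=0$, it is the measure of $\bigcup_kE_k$.

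### 2.2. Assumptions

We denote by (H) the following conditions.

(i) Each $S_i$ is a positive strongly continuous semigroup on $L^1(\Omega)$ and, for some $\omega\ge0$,
$$S_i(t)1\le1,\qquad\|S_i(t)\|_{L^1\to L^1}\le e^{\omega t}.$$
For each $i$, either $0\in C_i$ or $S_i(t)1=1$ for all $t$.

(ii) There is $\kappa\ge1$ such that $\operatorname{cap}_i\le\kappa\operatorname{cap}_j$ for all $i,j$ and all dyadic grids.

(iii) $U$ is a compact metric space. The map $f:I\times\Omega\times\mathbb R^n\times U\to\mathbb R^n$ is measurable in $(t,\xi)$, continuous in $(y,u)$ and $L$-Lipschitz in $y$, and $|f|\le M$ for some $M>0$.

(iv) *Inward pointing condition.* There is $\rho\in(0,1]$ such that, for a.e. $(t,\xi)$, all $y\in C$ and all $v\in\operatorname{co}F(t,\xi,y)$, some $\bar v\in\operatorname{co}F(t,\xi,y)$ satisfies
$$B(y+\rho\bar v,\rho^2)\subset C,\qquad y+\rho(\bar v-v)\in C.\tag{2.1}$$

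Outside section 6 and the proof of Proposition 3.4, $c$ denotes constants depending only on $p,n,\omega,\kappa,M,L,\rho$.

By (i) and interpolation, $S$ is a strongly continuous semigroup on $X$. Moreover, if $\nu\in\mathbb R^{n_i}$ is a unit vector with $s(\nu,0)<\infty$, then $s(\nu,0)S_i(t)1\le s(\nu,0)$. Therefore
$$S_i(t)\,s(\nu,\varphi)\le s(\nu,S(t)\varphi),\qquad\forall\,\varphi\in X.\tag{2.2}$$
In particular $S(t)K\subset K$, which is the invariance assumed in [14].

By convexity, (2.1) persists when $\rho$ is decreased. It implies, for every unit vector $\nu$,
$$\nu\cdot\bar v\le-\rho+s(\nu,y)/\rho,\qquad\nu\cdot(\bar v-v)\le s(\nu,y)/\rho.\tag{2.3}$$

## 3. Inward pointing condition and capacity

For $y\in\partial C$, let $\pi(y;v)$ be the maximum of $\nu\cdot v$ over the unit normals $\nu$ at $y$. Condition (a) below is the pointwise form of the conditions of [15] and [14, (2.10)]. If $\partial C$ is of class $C^1$, it follows from Soner's condition $\min_u\pi(y;f(t,\xi,y,u))<0$.

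**Proposition 3.1.** *Assume (H)(iii). Then (H)(iv) holds in each of the following cases.*

(a) *$\Omega\subset\mathbb R^d$ is bounded, $f$ is continuous on $I\times\overline\Omega\times\mathbb R^n\times U$, and $C$ is compact. Whenever $(t,\xi,y)\in I\times\overline\Omega\times\partial C$, $v\in\operatorname{co}F(t,\xi,y)$ and $\pi(y;v)\ge0$, some $v'\in\operatorname{co}F(t,\xi,y)$ satisfies $\pi(y;v'-v)<0$.*

(b) *$C=\prod_{j=1}^n[\alpha_j,\beta_j]$ with $\alpha_j<\beta_j$, infinite endpoints being allowed, and $\operatorname{co}F=\prod_j[f_j^-,f_j^+]$. For some $\eta>0$ and all $y\in C$, we have $f_j^+\ge\eta$ if $y_j\le\alpha_j+\eta$, and $f_j^-\le-\eta$ if $y_j\ge\beta_j-\eta$.*

*Proof.* (a) The quadruples $(t,\xi,y,v)$ with $y\in C$ and $v\in\operatorname{co}F(t,\xi,y)$ form a compact set, so it suffices to find $\rho$ near each of them. Recall that $\pi(y;v)<0$ implies $y+\tau v\in\operatorname{Int}C$ for small $\tau>0$. Hence, if $y\in\operatorname{Int}C$ or $\pi(y;v)<0$, the choice $\bar v=v$ works in a neighbourhood.

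Otherwise, let $\bar v$ minimize $\pi(y;\cdot)$ on $\{v''\in\operatorname{co}F:\pi(y;v''-v')\le0\}$. Since $\pi(y;\cdot)$ is sublinear, $\pi(y;\bar v-v)<0$. Also $\pi(y;\bar v)<0$, for otherwise the hypothesis applied to $\bar v$ would contradict minimality. So $y+\tau\bar v$ and $y+\tau(\bar v-v)$ are interior to $C$ for small $\tau>0$. We conclude by the continuity of $\operatorname{co}F$.

(b) We may suppose $3\eta<\beta_j-\alpha_j$. Take $\bar v_j=f_j^+$ if $y_j\le\alpha_j+\eta$, $\bar v_j=f_j^-$ if $y_j\ge\beta_j-\eta$, and $\bar v_j=v_j$ otherwise. Then (2.1) holds for $\rho\le\min\{1,\eta/(2M+1)\}$. □

A grid function $\psi\ge0$ is *$i$-excessive* if $\psi_k\ge S_i(h)\psi_{k-1}$ for $k\ge1$. Examples are the nonnegative constants and the potentials $G_i\sigma$ with $\sigma\ge0$. The next lemma is a discrete form of the classical domination principle.

**Lemma 3.2.** *Assume (H)(i), and let $\sigma,\sigma'\ge0$.*

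(i) *If $\psi$ is $i$-excessive and $G_i\sigma\le\psi$ on $\{\sigma>0\}$, then $G_i\sigma\le\psi$ everywhere.*

(ii) *If $G_i\sigma\le G_i\sigma'$ on $\{\sigma>0\}$, then $m(\sigma)\le m(\sigma')$.*

*Proof.* Let terms of index $-1$ be zero. On $\{\sigma_k=0\}$ we have $(G_i\sigma)_k=S_i(h)(G_i\sigma)_{k-1}$, so (i) follows by induction. In case (ii), it gives $w=G_i(\sigma'-\sigma)\ge0$. Hence
$$m(\sigma'-\sigma)=\sum_ke^{-\omega t_k}\!\int_\Omega\big(w_k-S_i(h)w_{k-1}\big)\ge\sum_k\Big(e^{-\omega t_k}\!\int_\Omega w_k-e^{-\omega t_{k-1}}\!\int_\Omega w_{k-1}\Big)\ge0.\qquad\square$$

**Lemma 3.3.** *Assume (H)(i)-(ii).*

(i) *$\|\cdot\|_{i,h}$ is a norm, monotone in $|d|$, which does not increase under restriction to a coarser grid. Moreover*
$$e^{-\omega}\max_k\|d_k\|^p\le\|d\|_{i,h}^p\le\sum_k\|d_k\|^p .$$

(ii) *$\|d\|_{i,h}^p$ is equivalent to $\int_0^\infty\lambda^{p-1}\operatorname{cap}_i(|d|>\lambda)\,d\lambda$, with constants depending only on $p$. Consequently $\|d\|_h\le c\|d\|_{i,h}$ for every $i$.*

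(iii) *$\|G_i\sigma\|_h\le c\sum_k\|\sigma_k\|$. For every arc $w$ and every $v\in L^1(I,X)$,*
$$\|w\|_\infty\le c\|w\|_*,\qquad\|w\|_*\le c\big(\|w(0)\|+[v_w]\big),\qquad[v]\le c\|v\|_{L^1(I,X)}.$$

(iv) *A uniformly bounded sequence that is Cauchy (respectively, tends to zero) for $[\cdot]$ converges (respectively, tends to zero) in $L^r(I\times\Omega)$ for all $1\le r<\infty$.*

*Proof.* (i) The functional $R_i$ is monotone, positively homogeneous and countably subadditive. So $\|\cdot\|_{i,h}^p$ is convex, even and $p$-homogeneous, and its $p$-th root is a seminorm. For $d\ge0$ we have $e^{-\omega}\int d_k\le R_i(d)\le\sum_l\int d_l$. The two bounds then follow from
$$p(p-1)\int_0^\infty\lambda^{p-2}(a-\lambda)_+\,d\lambda=a^p,\qquad a\ge0.$$
To pass to a coarser grid, move each $\sigma_l$ by the semigroup to the first coarse time $\ge t_l$. This preserves the potential at the coarse times and does not increase the mass.

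(ii) Apply $R_i$ to
$$\lambda\mathbf 1_{\{|d|>2\lambda\}}\le(|d|-\lambda)_+\le\sum_{j\ge0}2^j\lambda\mathbf 1_{\{|d|>2^j\lambda\}}$$
and integrate against $\lambda^{p-2}$, noting that $\sum_j2^{j(1-p)}<\infty$. Then use (H)(ii).

(iii) Suppose that $\sigma$ has a single nonzero term $\sigma_l$. Then $(|G_i\sigma|-\lambda)_+\le G_i((|\sigma|-\lambda)_+)$, so $\|G_i\sigma\|_{i,h}\le\|\sigma_l\|$. Summing over $l$ and using (ii) gives the first claim. The restriction of $\mathcal G_i|v|$ to a grid is the potential of $\sigma_k=\int_{t_{k-1}}^{t_k}S_i(t_k-t)|v(t)|\,dt$, which gives the bound on $[v]$. The other two bounds follow from (i) and
$$|w|\le\sum_i\big(S_i(\cdot)|w(0)|+\mathcal G_i|v_w|\big).$$

(iv) The functional $b\mapsto\int_I\int_\Omega\mathcal G_1b$ is positive and continuous on $L^1(I\times\Omega)$. By strong continuity it does not vanish at any nonzero $b\ge0$, so it has an a.e. positive density. Its value at $|v|$ is at most a constant times $[v]$. Hence the sequence converges in measure, and it is bounded. □

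The next proposition is in the spirit of Pierre's description of parabolic capacity [17]. Its proof uses the familiar comparison of capacity with energy, cf. [2].

**Proposition 3.4.** *Assume (H)(i), and let the generators $\mathbb A_i$ of the $S_i$ be self-adjoint in $L^2(\Omega)$ with a common form domain. Then one can take $\omega=0$, and (H)(ii) holds.*

*Proof.* By symmetry, $S_i$ is a contraction on $L^1$, hence on $L^2$. The bilinear form
$$\mathcal E_i(\sigma,\sigma')=\sum_{k,l}\langle\sigma_k,S_i(|t_k-t_l|)\sigma'_l\rangle$$
is positive semidefinite by the spectral theorem. Put $H_i=1-\mathbb A_i$ and $\hat\sigma(\tau)=\sum_ke^{\mathrm i\tau t_k}\sigma_k$. Again by the spectral theorem,
$$\sum_{k,l}\langle\sigma_k,e^{-|t_k-t_l|H_i}\sigma_l\rangle=\frac1\pi\int_{\mathbb R}\big\langle\hat\sigma(\tau),(H_i+\tau^2H_i^{-1})^{-1}\hat\sigma(\tau)\big\rangle\,d\tau .$$
The quadratic forms of the $H_i$ are equivalent by the closed graph theorem. Since inversion reverses the order of positive operators, the right-hand sides are equivalent too. For $\sigma\ge0$, the left-hand side lies between $e^{-1}\mathcal E_i(\sigma,\sigma)$ and $\mathcal E_i(\sigma,\sigma)$. So $\mathcal E_j(\sigma,\sigma)\le c\,\mathcal E_i(\sigma,\sigma)$ for $\sigma\ge0$, with $c$ independent of the grid.

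Given $E$, define recursively $\sigma^i_k=\mathbf 1_{E_k}\big(1-S_i(h)(G_i\sigma^i)_{k-1}\big)$. Then $\sigma^i\ge0$ is carried by $E$, and $G_i\sigma^i\le1$ with equality on $E$. By Lemma 3.2(ii), $m(\sigma^i)=\operatorname{cap}_i(E)$. Also $\mathcal E_i(\sigma^i,\sigma^i)\le2\operatorname{cap}_i(E)$. Therefore
$$\operatorname{cap}_i(E)=\sum_k\langle\sigma^i_k,(G_j\sigma^j)_k\rangle\le\mathcal E_j(\sigma^i,\sigma^j)\le\big(4c\operatorname{cap}_i(E)\operatorname{cap}_j(E)\big)^{1/2}.\qquad\square$$

## 4. Neighbouring feasible trajectories

The main result is a Filippov theorem under the constraint (1.2). It estimates both the state and the forcing.

**Theorem 4.1.** *Assume (H). For every arc $\hat x$ and every $x_0\in K$, there exists a feasible relaxed trajectory $x$ with $x(0)=x_0$ and*
$$\|x-\hat x\|_*+[v_x-v_{\hat x}]\le c\big(\|x_0-\hat x(0)\|+\|\operatorname{dist}_C(\hat x)\|_*+\Delta_I(\hat x)\big).\tag{4.1}$$

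The right-hand side is finite, because $\operatorname{dist}_C(\hat x)\le|\hat x-S(\cdot)x_0|$. The theorem rests on the following lemma, which is proved in section 7.

**Lemma 4.2.** *Assume (H). There is $\delta=2^{-j_0}$, depending only on $p,n,\omega,\kappa,M,L,\rho$, with the following property. Let $J=[a,a+\delta]\subset I$, with $a$ a multiple of $\delta$. Let $\hat x$ be an arc with $\hat x(a)\in K$, and set*
$$\varepsilon=\|\mathbf 1_J\operatorname{dist}_C(\hat x)\|_*+\Delta_J(\hat x).$$
*Then there is an arc $x$ with $x(0)=\hat x(0)$, $v_x=v_{\hat x}$ outside $J$ and $|v_x|\le M$ on $J$, such that*
$$x(J)\subset K,\qquad[v_x-v_{\hat x}]\le c\,\varepsilon,\qquad\Delta_J(x)\le\varepsilon/2 .$$

*Proof of Theorem 4.1.* Write $E(x)=\|\operatorname{dist}_C(x)\|_*+\Delta_I(x)$. Adding $S(\cdot)(x_0-\hat x(0))$ to $\hat x$ leaves the forcing unchanged. It changes $\hat x$ in $\|\cdot\|_*$, and $E(\hat x)$, by at most $c\|x_0-\hat x(0)\|$. So we may suppose $\hat x(0)=x_0$.

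Assume that $\hat x$ is already a feasible relaxed trajectory on $[0,a]$, and apply Lemma 4.2 repeatedly on the same interval $J$. The resulting arcs $x^j$, $j\ge1$, are feasible on $J$ and satisfy
$$\Delta_J(x^j)\le2^{-j}E(\hat x),\qquad[v_{x^{j+1}}-v_{x^j}]\le c\,2^{-j}E(\hat x).$$
By Lemma 3.3(iv), their forcings converge in $L^1(I,X)$. The limit arc $x$ equals $\hat x$ on $[0,a]$, is a feasible relaxed trajectory on $[0,a+\delta]$, and satisfies
$$\|x-\hat x\|_*+[v_x-v_{\hat x}]\le cE(\hat x).$$
The forcing is unchanged outside $J$, so $E(x)\le E(\hat x)+c\|x-\hat x\|_*\le cE(\hat x)$. Starting from $a=0$, we conclude in $1/\delta$ steps. □

We now remove the convexification. We use the Baire category method, which goes back to Cellina [8], in the form based on continuity points [16].

**Theorem 4.3.** *Assume (H) and let $x_0\in K$. The set $\mathcal R$ of feasible relaxed trajectories starting at $x_0$ is nonempty and complete for $\|\cdot\|_*$. The feasible trajectories starting at $x_0$ form a residual, hence dense, subset of $\mathcal R$.*

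*Proof.* Theorem 4.1 gives $\mathcal R\ne\emptyset$. A Cauchy sequence in $\mathcal R$ converges in $\mathcal C(I,X)$. It also converges for $\|\cdot\|_*$, which is a supremum of seminorms continuous on $\mathcal C(I,X)$. The forcings are bounded by $M$, and any weak cluster point of them is the forcing of the limit. By convexity the limit belongs to $\mathcal R$.

This argument also shows that $x\mapsto v_x$ is continuous from $\mathcal R$ to $L^2(I\times\Omega)$ with its weak topology. So $x\mapsto\|v_x\|_{L^2}$ is lower semicontinuous, and its continuity points form a residual set. We show that any such point $x$ is a trajectory.

*Chattering.* We claim that there are measurable selections $v^j$ of $F(\cdot,\cdot,x)$ with
$$\|\mathcal G(v^j-v_x)\|_*\to0.\tag{4.2}$$
By separation and measurable selection, $v_x$ is a limit in $L^p(I\times\Omega)$ of finite convex combinations $\sum_l\lambda_lw_l$ of selections, with constant weights. By Lemma 3.3(iii), it suffices to approximate one such combination.

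Split $[0,1)$ into intervals $I_l$ of lengths $\lambda_l$. Let $v^j(t)=w_l(t)$ when the fractional part of $jt$ lies in $I_l$. Then $v^j-\sum_l\lambda_lw_l$ is a finite sum of terms $r(jt)w(t)$, where $r$ is periodic with mean zero and $|r|\le1$.

To prove that $\|\mathcal G(r(j\cdot)w)\|_*\to0$, we may suppose by density that $w=\mathbf 1_{[t',t'']}\varphi$ with $\varphi\in D(\mathbb A)$. The functions $P_j(t)=\int_0^tr(j\tau)\mathbf 1_{[t',t'']}(\tau)\,d\tau$ tend to zero uniformly, and
$$\mathcal G(r(j\cdot)w)=P_j\varphi+\mathcal G(P_j\mathbb A\varphi).$$
The constant function $\varphi$ is an arc, so $\|\varphi\|_*<\infty$. Both terms therefore tend to zero, which proves (4.2).

*Correction.* Apply Theorem 4.1 to the arcs $S(\cdot)x_0+\mathcal Gv^j$. By (4.2), their violations and defects tend to zero. We obtain $x^j\to x$ in $\mathcal R$ with $[v_{x^j}-v^j]\to0$. The forcings $v_{x^j}$ converge weakly to $v_x$, and by the choice of $x$ their $L^2$ norms converge to that of $v_x$. Hence they converge strongly. By Lemma 3.3(iv), $v^j\to v_x$ in $L^2$ as well. Since $F$ has closed values, $x$ is a trajectory. □

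For $g:X\to\mathbb R$ and $(t_0,x_0)\in I\times K$, let $V(t_0,x_0)$ be the infimum of $g(x(1))$ over the feasible trajectories on $[t_0,1]$ with $x(t_0)=x_0$.

**Corollary 4.4.** *Assume (H).*

(i) *For every trajectory $\hat x$ and every $x_0\in K$, there is a feasible trajectory $x$ with $x(0)=x_0$ satisfying (1.3).*

(ii) *If $g$ is Lipschitz on $K$, then $V$ coincides with the value function of the relaxed problem, and*
$$|V(t_0,x_0)-V(t_0,x_1)|\le c\operatorname{Lip}(g)\,\|x_0-x_1\|,\qquad\forall\,t_0\in I,\ x_0,x_1\in K.$$

*Proof.* If the right-hand side of (1.3) vanishes, take $x=\hat x$. Otherwise combine Theorems 4.1 and 4.3. For $t_0=0$, claim (ii) follows from Theorem 4.3 and from (i) with $\hat x$ feasible. For $t_0>0$, extend $f$ periodically in time. By Theorem 4.3, feasible trajectories and feasible relaxed trajectories extend to $[t_0,t_0+1]$. On this interval the same results hold with the same constants. □

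## 5. A constrained maximum principle

Given a closed set $Q_0\subset K$, consider the Mayer problem
$$\text{minimize}\ \{g(x(1)):\ x\text{ is a feasible trajectory},\ x(0)\in Q_0\}.\tag{5.1}$$
Local optimality refers to the norm of $\mathcal C(I,X)$, and $\mathcal N_{Q_0}$ denotes the Clarke normal cone. For a pair $(\bar x,\bar u)$, we set $\bar f=f(\cdot,\cdot,\bar x,\bar u)$ and $\mathbb B=\partial_yf(\cdot,\cdot,\bar x,\bar u)$. The adjoint equation of [14], in normal form, is
$$dz=-(\mathbb A^*+\mathbb B^*)z\,dt-\gamma(dt),\qquad z(1)=\nabla g(\bar x(1)).$$
We understand it by transposition, with initial value $z_0$. This means that $\gamma$ is a linear functional on arcs and
$$\gamma(w)=\langle z_0,w(0)\rangle+\int_0^1\langle z,v_w-\mathbb Bw\rangle\,dt-\langle\nabla g(\bar x(1)),w(1)\rangle.\tag{5.2}$$

**Theorem 5.1.** *Assume (H). Let $f$ be differentiable in $y$, let $g$ be Fréchet differentiable, and let $(\bar x,\bar u)$ be locally optimal for (5.1). Set $c_0=c\|\nabla g(\bar x(1))\|_{X^*}$. Then there exist $z\in L^\infty(I,L^q(\Omega,\mathbb R^n))$ and $z_0\in L^q(\Omega,\mathbb R^n)$, with norms at most $c_0$, such that the following hold.*

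(a) *The multiplier $\gamma$ in (5.2) satisfies $\gamma(w)\le c_0\|\operatorname{dist}_C(\bar x+w)\|_*$ for every arc $w$. In particular $|\gamma(w)|\le c_0\|w\|_*$, and $\gamma(w)\le0$ whenever $\bar x+w$ is feasible.*

(b) *For a.e. $(t,\xi)$,*
$$z(t,\xi)\cdot\bar f(t,\xi)=\min_{u\in U}z(t,\xi)\cdot f(t,\xi,\bar x(t,\xi),u).$$

(c) *$-z_0\in\mathcal N_{Q_0}(\bar x(0))$.*

*Proof. Variations.* Fix an arc $w$ and a measurable selection $v$ of $\operatorname{co}F(\cdot,\cdot,\bar x)$. Put $b=v_w-\mathbb Bw-(v-\bar f)$ and $\hat x_\tau=\bar x+\tau w$ for $0<\tau<1$. By convexity,
$$\operatorname{dist}_C(\hat x_\tau)\le\tau\operatorname{dist}_C(\bar x+w).$$
Let $v_\tau$ be the projection of $v$ onto $\operatorname{co}F(\cdot,\cdot,\hat x_\tau)$, so that $|v_\tau-v|\le L\tau|w|$. By dominated convergence,
$$(1-\tau)f(\cdot,\cdot,\hat x_\tau,\bar u)+\tau v_\tau=\bar f+\tau(\mathbb Bw+v-\bar f)+o(\tau)\quad\text{in }L^1(I,X).$$
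Hence $\Delta_I(\hat x_\tau)\le\tau\|b\|_{L^1(I,X)}+o(\tau)$.

Let $d^0$ be the Clarke directional derivative of $\operatorname{dist}_{Q_0}$ at $\bar x(0)$. Some point of $Q_0$ lies within $\tau d^0(w(0))+o(\tau)$ of $\hat x_\tau(0)$. Theorems 4.1 and 4.3 give a feasible trajectory $x_\tau$ starting at this point, with
$$\|x_\tau-\hat x_\tau\|_\infty\le c\tau\big(d^0(w(0))+\|\operatorname{dist}_C(\bar x+w)\|_*+\|b\|_{L^1(I,X)}\big)+o(\tau).$$
Define
$$\Phi(w)=\langle\nabla g(\bar x(1)),w(1)\rangle+c_0\|\operatorname{dist}_C(\bar x+w)\|_*,\qquad P(\varphi,b)=c_0\big(d^0(\varphi)+\|b\|_{L^1(I,X)}\big).$$
Since $g(x_\tau(1))\ge g(\bar x(1))$ for small $\tau$, we obtain
$$\Phi(w)+P(w(0),b)\ge0.\tag{5.3}$$

*Separation.* In $X\times L^1(I,X)\times\mathbb R$, consider the set of all triples $(w(0),b,r)$ with $r\ge\Phi(w)$, as $w$ and $v$ vary. It is convex, and by (5.3) it misses the open convex cone $\{(\varphi,b,r):r<-P(\varphi,b)\}$. This cone contains $(0,0,-1)$, so a separating functional can be normalized to have coefficient $1$ in $r$. We get a continuous linear functional $\ell\le P$ such that $\Phi(w)+\ell(w(0),b)\ge0$ for all $w,v$.

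Since $X$ is reflexive, $\ell=-(z_0,z)$ with $z_0\in X^*$ and $z\in L^\infty(I,X^*)$. The inequality $\ell\le P$ gives the norm bounds and (c). The other inequality reads
$$\gamma(w)-\int_0^1\langle z,v-\bar f\rangle\,dt\le c_0\|\operatorname{dist}_C(\bar x+w)\|_* .$$
The choice $v=\bar f$ gives (a). Taking $w=0$, and for $v$ a measurable pointwise minimizer of $z\cdot v$, gives (b). □

**Remark 5.2.** (i) Suppose that $f=\mathbb B(t,\xi)y+f_0(t,\xi,u)$ and that $g$ and $Q_0$ are convex. Then (a)-(c) are also sufficient for optimality. Indeed, for any admissible $x$, formula (5.2) with $w=x-\bar x$ gives $\langle\nabla g(\bar x(1)),w(1)\rangle\ge0$.

(ii) Suppose that $\Omega\subset\mathbb R^d$ is bounded and open and that $S_i(t)1=1$ for all $i$. Then $\|w\|_*$ is bounded by a multiple of $\sup|w|$. So, on the arcs that are continuous on $I\times\overline\Omega$, the multiplier $\gamma$ is represented by a finite Radon measure.

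## 6. Applications to controlled PDEs and counterexamples

**Example 6.1** (*A reaction-diffusion system*). Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, with $d$ arbitrary. Consider
$$\partial_tx_j=\operatorname{div}(a_j(\xi)\nabla x_j)+r_j(x)+u_j,\qquad u_j\in\{u_j^-,u_j^+\},\qquad\alpha_j\le x_j\le\beta_j,$$
for $j=1,\dots,n$, with no-flux boundary conditions. Here $u_j^-<u_j^+$, and the bounds $\alpha_j<\beta_j$ are finite. The matrices $a_j$ are symmetric, bounded, measurable and uniformly elliptic. The reaction $r$ is of class $C^1$, and we cut it off outside a neighbourhood of the box $C$. Assume that
$$r_j+u_j^+>0\ \text{ on the face }\{y_j=\alpha_j\},\qquad r_j+u_j^-<0\ \text{ on the face }\{y_j=\beta_j\}.$$
The form domains all equal $H^1(\Omega)$, so Propositions 3.1(b) and 3.4 give (H).

Thus, for every $x_0\in K$, each feasible solution with $u_j\in[u_j^-,u_j^+]$ is a limit of on-off solutions that satisfy the constraint exactly. For $x_D\in L^2$ and $g(x)=\|x-x_D\|_{L^2}^2$, the value function is Lipschitz on $K$ for the $L^2$ norm.

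Now fix the initial datum, and let $g(x)=\int_\Omega\ell(x(\xi))\,d\xi$ with $\ell$ Lipschitz and of class $C^1$. Then, for any given $1<q<\infty$, every minimizer admits an adjoint state $z\in L^\infty(I,L^q)$. Moreover $\bar u_j=u_j^-$ where $z_j>0$, and $\bar u_j=u_j^+$ where $z_j<0$.

**Example 6.2** (*Semigroups without smoothing*). Let $\Psi_t$ be the flow of a Lipschitz vector field on a torus. The transport semigroup $S(t)\varphi=\varphi\circ\Psi_{-t}$ satisfies (H)(i)-(ii) with $N=1$, for any closed convex $C$. So does $S(t)=\mathrm{Id}$ on any $\Omega$.

The latter case shows that the violation cannot be measured by $\max_t\operatorname{dist}_K(\hat x(t))$. Take
$$\Omega=(\tfrac14,\tfrac34),\qquad C=[0,\infty)\times\mathbb R,\qquad U=[0,2],\qquad f=(\operatorname{sgn}(t-\xi)+u,\ u).$$
Condition (H)(iv) holds, with $\bar v$ given by $u=2$. For $0<\varepsilon<1/4$, the trajectory $\hat x=(|t-\xi|-\varepsilon,0)$ starts in $K$, and
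$$\max_t\operatorname{dist}_K(\hat x(t))\le2^{1/p}\varepsilon^{1+1/p}.$$
Every feasible trajectory $x$ with the same initial datum has $x_2(1,\xi)=\int_0^1u(t,\xi)\,dt\ge\varepsilon$ a.e. Hence $\|x-\hat x\|_\infty\ge2^{-1/p}\varepsilon$.

**Example 6.3** (*Failure in $L^1$*). Let $S$ be the heat semigroup on $\Omega=\mathbb R/\mathbb Z$, identified with $[-\frac12,\frac12)$. Let $C=[0,\infty)^2$, and consider
$$\partial_tx_i=\partial_\xi^2x_i+\beta_i(t,\xi)+u\,b(x_i),\qquad u\in[0,1],\quad i=1,2.$$
Here $|\beta_i|\le1$, and $b$ is smooth and nonincreasing, with $b=2$ on $(-\infty,1]$ and $b=-16$ on $[2,\infty)$. Then (H) holds, with $\bar v$ given by $u=1$.

We construct $\beta$, a feasible trajectory $\hat x$ and data $x_0^j\in K\setminus\{\hat x(0)\}$ such that every feasible trajectory $x$ starting at $x_0^j$ satisfies
$$\max_t\|x(t)-\hat x(t)\|_{L^1}\ge\frac{2^{j}}{72}\,\|x_0^j-\hat x(0)\|_{L^1}.\tag{6.1}$$

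*The reference trajectory.* Take $\ell_1>0$ small and $\ell_{k+1}=\ell_k^8$. Let $i(k)\in\{1,2\}$ have the parity of $k$. The sets $A_k=\{\ell_k^4<|\xi|<\ell_k^{1/2}\}$ are disjoint. Let $\hat x_i(0)$ equal $0$ on those $A_k$ with $i(k)=i$, and $6$ elsewhere. Set $\phi_i(t)=S(t)\hat x_i(0)$. The Gaussian formula gives
$$\phi_{i(k)}+\ell_k|\partial_\xi\phi_{i(k)}|\le c\,\ell_k^3\qquad\text{on }[\ell_k^2/2,2\ell_k^2]\times[-2\ell_k,2\ell_k].$$
Indeed, the initial mass in $\{|\xi|\le\ell_k^4\}$ is at most $12\ell_k^4$, and the contribution of $\{|\xi|\ge\ell_k^{1/2}\}$ is exponentially small in $1/\ell_k$.

Let $0\le\chi\le1$ be smooth, supported in $[\frac12,2]\times[-2,2]$, and equal to $1$ on $\{1\}\times[-1,1]$. Define
$$\hat x_i=\phi_i\Big(1-\sum_{i(k)=i}\chi(t/\ell_k^2,\xi/\ell_k)\Big),\qquad\beta_i=(\partial_t-\partial_\xi^2)\hat x_i .$$
The cutoffs have disjoint supports, and $|\beta_i|\le c\ell_1\le1$. So $\hat x$ is a feasible trajectory with $u=0$. Moreover $\hat x_{i(k)}(\ell_k^2,\cdot)=0$ on $[-\ell_k,\ell_k]$.

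*Amplification.* Let $x_0^j=(1-\frac16\mathbf 1_{\{|\xi|\le\ell_j\}})\hat x(0)$, and let $x$ be a feasible trajectory starting there. Set
$$w=\hat x-x,\qquad Z_1=8w_1+w_2,\qquad Z_2=w_1+8w_2.$$
For $t\le\ell_1^2\le1/34$ we have $x_1+x_2\ge5-34t\ge4$. So at each point one of $b(x_1),b(x_2)$ equals $-16$. It follows that $Z_1,Z_2$ are nonnegative supersolutions of the heat equation on $[0,\ell_1^2]$.

On $\{\ell_k^2\}\times[-\ell_k,\ell_k]$, feasibility gives $w_{i(k)}\le0$, that is, $Z_{3-i(k)}\ge8Z_{i(k)}$. In a time at most $\ell^2$, the heat flow keeps in $[-\ell,\ell]$ at least a quarter of any mass initially there. Hence the numbers $\eta_k=\int_{-\ell_k}^{\ell_k}Z_{i(k)}(\ell_k^2,\xi)\,d\xi$ satisfy
$$\eta_j\ge\tfrac14\|w(0)\|_{L^1},\qquad\eta_{k-1}\ge2\eta_k,\qquad\eta_1\le9\|w(\ell_1^2)\|_{L^1}.$$
This proves (6.1).

## 7. Proof of Lemma 4.2

We first estimate a correction $e$, of intensity $\theta$, that acts only where the corrected state touches $\partial C$.

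**Lemma 7.1.** *Assume (H). There is $\delta_0>0$, depending only on $p,n,\kappa,M,\rho$, with the following property. Let $J=[a,a+\delta]\subset I$ have its endpoints on the grid of step $h$, with $0<\delta\le\delta_0$. Let $x_k\in K$ for $t_k\in J$. Let $e$ and $\theta\ge0$ be bounded grid functions that vanish unless $a<t_k\le a+\delta$. Suppose that for these $k$, a.e. in $\Omega$,*
$$|x_k-S(h)x_{k-1}|\le Mh,\qquad|e_k|\le2M\theta_k,\tag{7.1}$$
$$\rho\,\nu\cdot e_k\le\theta_k\big(s(\nu,x_k)+Mh\big)\quad\text{for all unit }\nu\text{ with }s(\nu,0)<\infty,\tag{7.2}$$
$$\theta_k>0\ \Longrightarrow\ x_k\in\partial C\ \text{ and }\ \nu\cdot e_k\le-\rho\theta_k\ \text{ for all unit normals }\nu\text{ at }x_k.\tag{7.3}$$
*Set $d_k=\operatorname{dist}_C(x_k-(Ge)_k)$ for $t_k\in J$, and $d_k=0$ otherwise. Then $\|G_i\theta\|_h\le c\|d\|_h$ for all $i$.*

*Proof.* For $\lambda>0$ let
$$W=\max_iG_i\theta,\qquad\theta^\lambda=\theta\mathbf 1_{\{W>\lambda\}},\qquad\mu(\lambda)=m(\theta^\lambda).$$
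Lemma 3.2(i) gives
$$G_i(\theta-\theta^\lambda)\le\lambda.\tag{7.4}$$
Hence $R_i((G_i\theta-\lambda)_+)\le\mu(\lambda)$ and $\operatorname{cap}_i(G_i\theta>2\lambda)\le\mu(\lambda)/\lambda$. By (H)(ii),
$$\operatorname{cap}_i(W>2\lambda)\le\kappa N\mu(\lambda)/\lambda.\tag{7.5}$$
In view of Lemma 3.3(ii), it suffices to prove that
$$\mathcal M:=\int_0^\infty\lambda^{p-2}\mu(\lambda)\,d\lambda\le c\|d\|_h^p .$$
The integral is finite, because $p>1$ and $\mu$ is bounded and vanishes for large $\lambda$.

Cover the unit spheres of the blocks by finitely many closed subsets $\Sigma_l$, each contained in one block and of diameter at most $\rho/(4M)$. Their number is bounded in terms of $n,M,\rho$. Let $\Gamma_l$ be the set of $(k,\xi)$ such that $\theta_k(\xi)>0$ and $\Sigma_l$ contains a normal at $x_k(\xi)$. These sets are measurable. Since $C$ is a product, they cover $\{\theta>0\}$. If $\Sigma_l\subset\mathbb R^{n_i}$, put
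$$\theta^{(l)}=\theta\mathbf 1_{\Gamma_l},\qquad W^{(l)}=G_i\theta^{(l)}.$$

*Step 1: an estimate on $\Gamma_l$.* Fix $\nu\in\Sigma_l$ with $s(\nu,0)<\infty$, and set
$$\psi_k=s(\nu,x_k)+M(t_k-a),\qquad t_k\in J.$$
Extend $\psi$ by zero before $J$, and by the semigroup $S_i$ after $J$. By (2.2) and (7.1), $\psi$ is $i$-excessive.

On $\Gamma_l$, the vector $\nu$ is within $\rho/(4M)$ of a unit normal. So (7.1) and (7.3) give $\nu\cdot e\le-\rho\theta/2$ there. Elsewhere, (7.1) and (7.2) give $\nu\cdot e\le\theta\min\{\psi/\rho,2M\}$. Therefore
$$\nu\cdot e\le-\frac\rho2\theta^{(l)}+\frac{\sqrt\delta}\rho(\theta-\theta^\lambda)+2M(\theta-\theta^\lambda)\mathbf 1_{\{\psi>\sqrt\delta\}}+2M\theta^\lambda.\tag{7.6}$$
By (7.4), the potential of $(\theta-\theta^\lambda)\mathbf 1_{\{\psi>\sqrt\delta\}}$ is at most $\lambda\psi/\sqrt\delta$ on $\{\psi>\sqrt\delta\}$. By Lemma 3.2(i), this bound holds everywhere.

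Since $\nu$ lies in the $i$-th block, $G_i(\nu\cdot e)=\nu\cdot Ge$. On $J$, the definition of $d$ gives $-\nu\cdot Ge\le d+s(\nu,x)$. Applying $G_i$ to (7.6), we obtain on $J$
$$\frac\rho2W^{(l)}\le d+s(\nu,x)+\frac{\lambda\sqrt\delta}\rho+\frac{2M\lambda}{\sqrt\delta}\big(s(\nu,x)+M\delta\big)+2M\,G_i\theta^\lambda .$$
The vector $\nu$ now appears only through $s(\nu,x)$. Let $(\nu,s(\nu,0))$ range over a countable dense subset of all such pairs with $\nu\in\Sigma_l$ and $s(\nu,0)<\infty$. On $\Gamma_l$, the infimum of $s(\nu,x)$ over this subset is zero. Thus, for some $c_1=c_1(M,\rho)$,
$$W^{(l)}\le c_1\big(d+\lambda\sqrt\delta+G_i\theta^\lambda\big)\qquad\text{a.e. on }\Gamma_l.\tag{7.7}$$

*Step 2: comparison of masses.* Set $\Lambda=1/(4c_1\sqrt\delta)$. Given $\tau>0$, take $\lambda=\Lambda\tau$ in (7.7). On $\Gamma_l\cap\{W^{(l)}>\tau\}$ we get
$$W^{(l)}\le2c_1\Big(\big(d-\tfrac{\tau}{4c_1}\big)_++G_i\theta^{\Lambda\tau}\Big).$$
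The potential of $\theta^{(l)}\mathbf 1_{\{W^{(l)}>\tau\}}$ is at most $W^{(l)}$. So Lemma 3.2(ii) and the definition of $R_i$ give
$$m\big(\theta^{(l)}\mathbf 1_{\{W^{(l)}>\tau\}}\big)\le2c_1R_i\Big(\big(d-\tfrac\tau{4c_1}\big)_+\Big)+2c_1\mu(\Lambda\tau).\tag{7.8}$$

Now let $\lambda>0$ be arbitrary, and set $\sigma=\theta^{(l)}\mathbf 1_{\{W^{(l)}\le\tau,\,W>2\lambda\}}$. On $\{\sigma>0\}$ we have $G_i\sigma\le\tau\mathbf 1_{\{W>2\lambda\}}$. Lemma 3.2(ii) and (7.5) give
$$m(\sigma)\le\tau\operatorname{cap}_i(W>2\lambda)\le\kappa N\,\frac\tau\lambda\,\mu(\lambda).\tag{7.9}$$

*Step 3: integration.* Take $\tau=\beta\lambda$, with $\beta>0$ to be chosen. Adding (7.8) and (7.9) and summing over $l$, we find
$$\mu(2\lambda)\le c\sum_iR_i\Big(\big(d-\tfrac{\beta\lambda}{4c_1}\big)_+\Big)+c\,\mu(\Lambda\beta\lambda)+c\,\beta\mu(\lambda).$$
Multiplying by $\lambda^{p-2}$ and integrating gives
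$$2^{1-p}\mathcal M\le c\,\beta^{1-p}\|d\|_h^p+c\big((\Lambda\beta)^{1-p}+\beta\big)\mathcal M .$$
Choose first $\beta$ with $c\beta\le2^{-p-1}$. Since $p>1$, we can then choose $\delta_0$ so that $c(\Lambda\beta)^{1-p}\le2^{-p-1}$ for $\delta\le\delta_0$. The last term is absorbed in the left-hand side. □

*Proof of Lemma 4.2.* Let $\delta\le\delta_0$, and write $\hat v=v_{\hat x}$. The constants $c$ below do not depend on $\delta$ or $h$, and $o(1)$ refers to $h\to0$.

*Step 1: a discrete reflection.* Take a dyadic step $h\le\min\{\delta,\rho\}$, and set $J_k=(t_{k-1},t_k]$. Start from $x_k=\hat x(a)$ at $t_k=a$. Given $x_{k-1}\in K$ with $J_k\subset J$, let $\zeta_k=S(h)x_{k-1}\in K$.

For $t\in J_k$, let $v^h(t,\xi)$ be the projection of $\hat v(t,\xi)$ onto $\operatorname{co}F(t,\xi,\zeta_k(\xi))$. Choose measurably $\bar v^h(t,\xi)$ as in (H)(iv), for $y=\zeta_k(\xi)$ and $v=v^h(t,\xi)$. Set $Y_k=\int_{J_k}v^h\,dt$ and $\bar Y_k=\int_{J_k}\bar v^h\,dt$.

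By (2.1) and convexity, $\zeta_k+\bar Y_k\in C$ a.e. So there is a least $\alpha_k(\xi)\in[0,1]$, measurable in $\xi$, such that
$$x_k:=\zeta_k+Y_k+\alpha_k(\bar Y_k-Y_k)\in C.$$
Define
$$\tilde v^h=v^h+\alpha_k(\bar v^h-v^h)\ \text{ on }J_k,\qquad e_k=\alpha_k(\bar Y_k-Y_k),\qquad\theta_k=\alpha_kh .$$
Then (7.1) holds, and $\int_{J_k}|\tilde v^h-v^h|\,dt\le2M\theta_k$. Inequality (7.2) follows from (2.3) and $s(\nu,\zeta_k)\le s(\nu,x_k)+Mh$.

If $\alpha_k>0$, then $x_k\in\partial C$ by minimality. For a unit normal $\nu$ at $x_k$ we have $\nu\cdot(x_k-\zeta_k)=s(\nu,\zeta_k)$. By (2.3),
$$(1-\alpha_k)\,\nu\cdot(Y_k-\bar Y_k)=s(\nu,\zeta_k)-\nu\cdot\bar Y_k\ge\rho h+(1-h/\rho)\,s(\nu,\zeta_k)\ge\rho h.$$
Hence $\nu\cdot(Y_k-\bar Y_k)\ge\rho h$, which gives (7.3).

*Step 2: uniform estimates.* Let $D=\max_{t_k\in J}\|x_k-\hat x(t_k)\|$. Uniformly in $k$ and $t\in J_k$,
$$\|\zeta_k-\hat x(t)\|\le cD+o(1).\tag{7.10}$$
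By the Lipschitz continuity of $f$,
$$\|v^h-\hat v\|_{L^1(J,X)}\le\varepsilon+c\delta D+o(1).\tag{7.11}$$
For $t_k\in J$ we have
$$x_k-(Ge)_k-\hat x(t_k)=(G\sigma)_k,\qquad\sigma_k=\int_{J_k}\big(v^h(t)-S(t_k-t)\hat v(t)\big)\,dt,$$
where $\sigma_k=0$ unless $J_k\subset J$. By (7.11) and dominated convergence, $\sum_k\|\sigma_k\|\le\varepsilon+c\delta D+o(1)$. Lemma 3.3(iii) then gives $\|d\|_h\le c(\varepsilon+\delta D)+o(1)$.

We now apply Lemma 7.1. Since $|Ge|\le2M\sum_iG_i\theta$, we obtain
$$D+\max_i\|G_i\theta\|_h\le c(\varepsilon+\delta D)+o(1).$$
Take $\delta$ so small that the term $c\delta D$ can be absorbed. Put $b^h=|\tilde v^h-\hat v|$ on $J$ and $b^h=0$ elsewhere, and let $\mathbf b^h$ be the grid function with terms $\int_{J_k}b^h\,dt$. Using (7.11) once more,
$$D+\max_i\|G_i\mathbf b^h\|_h\le c\,\varepsilon+o(1).\tag{7.12}$$

*Step 3: passage to the limit.* On $J\times\Omega$, the functions $\tilde v^h$ and $b^h-|\hat v|$ are bounded by $M$. Along a subsequence, $\tilde v^h\rightharpoonup\tilde v$ and $b^h\rightharpoonup b$ weakly in $L^1(J,L^p)$, with $|\tilde v|\le M$ and $b\ge|\tilde v-\hat v|$. Extend $b$ by zero. Let $x$ be the arc with $x(0)=\hat x(0)$ whose forcing is $\tilde v$ on $J$ and $\hat v$ elsewhere.

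Let $t$ be dyadic, and let $\lceil\tau\rceil$ be the first grid time $\ge\tau$. For small $h$, the value of $G_i\mathbf b^h$ at time $t$ is
$$\int_0^tS_i(t-\lceil\tau\rceil)\,b^h(\tau)\,d\tau .$$
The adjoint semigroups are strongly continuous, since $L^p$ is reflexive. So this value converges weakly to $\mathcal G_ib(t)$. For the same reason, the discrete state at a dyadic time $t\in J$ converges weakly to $x(t)$. Since $K$ is weakly closed and $x$ is continuous, $x(J)\subset K$.

Restrict (7.12) to a fixed coarser grid and let $h\to0$. Lemma 3.3(i) and the weak lower semicontinuity of the norms give $\|\mathcal G_ib\|_*\le c\varepsilon$. Hence
$$[v_x-\hat v]\le c\,\varepsilon,\qquad\|x-\hat x\|_\infty\le c\,\varepsilon .$$

Finally, $\tilde v^h(t,\xi)\in\operatorname{co}F(t,\xi,\zeta_k(\xi))$ for $t\in J_k$. By (7.10), (7.12) and the last estimate,
$$\int_J\big\|\operatorname{dist}\big(\tilde v^h(t,\cdot),\operatorname{co}F(t,\cdot,x(t,\cdot))\big)\big\|\,dt\le c\,\delta\varepsilon+o(1).$$
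The left-hand side is a convex continuous functional of $\tilde v^h\in L^1(J,X)$, hence weakly lower semicontinuous. Therefore $\Delta_J(x)\le c\delta\varepsilon$. It remains to choose $\delta=2^{-j_0}$ so small that also $c\delta\le1/2$. □
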